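# A SHORT PROOF OF GLOBAL CONVERGENCE FOR TRUST REGION ALGORITHMS WITH SIMPLE BOUNDS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conn, Gould and Toint proved that a criticality measure has limit inferior zero along the iterates of their trust region algorithms for bound constrained minimization. They assume a smooth objective, a compact level set, scaling matrices with bounded inverses, and divergence of $\sum 1/b_k$, where $b_k-1$ is the largest norm of the scaled model Hessians up to iteration $k$. We give a short, self-contained proof of this theorem, for which one continuous derivative is enough. One differential inequality gives the decrease at the generalized Cauchy point, and one telescoping sum replaces Powell's counting argument.

**Key words.** trust regions, simple bounds, global convergence, unbounded Hessian approximations, potential function

## 1. Introduction

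Bounds on the variables are present in a great many optimization problems, and trust region methods that search along the projected gradient path are a standard way to handle them. Their theory goes back to Conn, Gould and Toint [4]. The main theorem of that paper (Theorem 8, with its scaled form, Corollary 9) establishes global convergence even when the model Hessians are unbounded, provided that they grow slowly enough.

The proof in [4] has two laborious parts. The first bounds the model decrease at the first local minimizer on the projected path. It occupies Lemmas 2–5, which order the breakpoints and split the Hessian into blocks. Estimates of the classical unconstrained form are known for Cauchy points found by an inexact search along the path; see [2] and [5, Chap. 12]. The first local minimizer needs its own argument, since one must show that it does not occur too early.

The second part, due to Powell [10], shows that a series which converges over the successful iterations converges over all iterations. The iterations are divided into two classes according to the proportion of earlier successes. One class is compared with a list in which every successful index is repeated several times, and the other with a geometric series. The same growth condition is treated in [12], [7] and [5, § 8.4]. Powell's lemma is still the tool used in the recent analysis of Rieussec and Bastin [11, Lemma 3.3].

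The aim of this note is to shorten the first part and to dispense with the counting in the second. For the first, we keep the factor that measures the speed of the path in the derivative of the model, and integrate with respect to arc length. For the second, we show that a multiple of the objective plus

$$\frac{1+\log(b_k\Delta_k/\tau)}{b_k}$$

decreases by a fixed multiple of $1/b_k$ at *every* iteration, as long as the criticality measure stays above a given threshold. Here $\Delta_k$ is the radius and $\tau$ is a constant. When $b_k$ is constant, this amounts to the usual count of unsuccessful iterations through the logarithm of the radius [3, Lemma 2.3.1]. Potentials that combine the objective and the radius are also familiar [1]. We have not found the weighted logarithm above in earlier work. Its merit is that an increase of $b_k$ cannot increase it.

The algorithms are recalled in § 2, the proof is given in § 3, and § 4 contains some closing comments. No result from the literature is used in the proofs.

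## 2. The problem and the class of algorithms

The problem is

$$\min f(x)\quad\text{subject to}\quad l_i\le x_i\le u_i\qquad(i=1,\dots,n),\tag{1}$$

where $f$ is defined at all feasible points and the bounds may be infinite. Given a feasible $x_0$, let $\mathscr L$ be the set of feasible $x$ with $f(x)\le f(x_0)$. We make two assumptions on the problem.

**(AS.1)** $\mathscr L$ is compact.

**(AS.2)** $f$ is continuously differentiable on an open set containing $\mathscr L$.

In [4], $\mathscr L$ must also have an interior point and $f$ must be twice continuously differentiable.

Norms are Euclidean, and $P$ is the projection onto the feasible box. Iteration $k$ starts from a feasible $x_k$, the gradient $g_k=\nabla f(x_k)$, a radius $\Delta_k>0$, a symmetric matrix $B_k$, and a diagonal matrix $D_k$ with positive diagonal. The model is

$$m_k(x_k+s)=f(x_k)+g_k^Ts+\tfrac12s^TB_ks .$$

With $w_k=D_k^{-2}g_k$, the scaled projected path and the model along it are

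$$y_k(t)=D_k\bigl(P[x_k-tw_k]-x_k\bigr),\qquad q_k(t)=m_k\bigl(P[x_k-tw_k]\bigr)\qquad(t\ge0).$$

The constants of the method satisfy

$$0<\beta_1\le1,\qquad 0<\nu\le\beta_2,\qquad 0<\mu<\eta<1,\qquad 0<\gamma_0\le\gamma_1<1\le\gamma_2 .$$

Each component of $y_k(t)$ is nondecreasing in modulus, so $\{t\ge0:\|y_k(t)\|\le\nu\Delta_k\}$ is an interval. The first local minimizer of the piecewise quadratic $q_k$ on this interval is denoted by $t_k^C$; it defines the *generalized Cauchy point*. The algorithms of [4] are the following.

**Step 0.** Choose $x_0$, $\Delta_0$, $B_0$ and $D_0$, and set $k=0$.

**Step 1.** Find any $s_k$ such that $x_k+s_k$ is feasible and

$$\delta_k\overset{\rm def}{=}f(x_k)-m_k(x_k+s_k)\ge\beta_1\bigl[f(x_k)-q_k(t_k^C)\bigr],\qquad\|D_ks_k\|\le\beta_2\Delta_k.\tag{2}$$

**Step 2.** Compute $\rho_k=[f(x_k)-f(x_k+s_k)]/\delta_k$.

**Step 3.** If $\rho_k>\mu$, the iteration is *successful* and $x_{k+1}=x_k+s_k$. Otherwise $x_{k+1}=x_k$. Choose

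$$\Delta_{k+1}\in\begin{cases}[\Delta_k,\gamma_2\Delta_k]&\text{if }\rho_k\ge\eta,\\ [\gamma_1\Delta_k,\Delta_k]&\text{if }\mu<\rho_k<\eta,\\ [\gamma_0\Delta_k,\gamma_1\Delta_k]&\text{if }\rho_k\le\mu.\end{cases}\tag{3}$$

**Step 4.** Choose $B_{k+1}$ and $D_{k+1}$, increase $k$ by one, and return to Step 1.

## 3. Proof of convergence

The two remaining assumptions of the main theorem are exactly those of [4].

**(AS.3)** There is a constant $\sigma_1$ such that $\|D_k^{-1}\|\le\sigma_1$ for all $k$.

**(AS.4)** The numbers $b_k=1+\max_{0\le i\le k}\|D_i^{-1}B_iD_i^{-1}\|$ satisfy $\sum_{k=0}^\infty 1/b_k=+\infty$.

Note that $1\le b_k\le b_{k+1}$. Criticality is measured by

$$h_k=\|P[x_k-w_k]-x_k\|\qquad\text{and}\qquad h_k^s=\|y_k(1)\|,$$

and (AS.3) gives $h_k\le\sigma_1h_k^s$. Both measures vanish exactly when $x_k$ is a Kuhn–Tucker point of (1). As in [4], we consider an infinite run in which this never happens.

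### 3.1. The decrease in the model

**LEMMA 1.** *At every iteration,*

$$\delta_k\ge\tfrac12\beta_1h_k^s\min\left[\nu\Delta_k,\frac{h_k^s}{2b_k}\right].\tag{4}$$

*Proof.* Put $g=D_k^{-1}g_k$, $H=D_k^{-1}B_kD_k^{-1}$ and $h=h_k^s$, and drop the index $k$ elsewhere. Then $q=q(0)+g^Ty+\frac12y^THy$ and $\|H\|\le b-1$. Primes denote right derivatives in $t$.

Each coordinate moves at constant speed until it meets a bound, so $y_i(t)=-g_i\min[t,t_i]$ for some $t_i\in[0,\infty]$. If $t<t_i$, then $y_i'(t)=-g_i$ and $|y_i(1)|\le|y_i'(t)|$. If $t\ge t_i$, then $y_i'(t)=0$ and $|y_i(1)|\le|y_i(t)|$. Hence, for all $t\ge0$,

$$g^Ty'=-\|y'\|^2\qquad\text{and}\qquad h\le\|y\|+\|y'\|.\tag{5}$$

It follows that

$$q'=g^Ty'+y^THy'\le-\|y'\|\bigl(\|y'\|-(b-1)\|y\|\bigr)\le-\|y'\|\bigl(h-b\|y\|\bigr).\tag{6}$$

Let $r=\min[\nu\Delta,h/(2b)]$. Since $\|y(1)\|=h>r$, there is a first $T$ with $\|y(T)\|=r$. On $[0,T)$ the trust region constraint is slack, $\|y'\|>0$ by (5), and $q'\le-\frac12h\|y'\|<0$ by (6). Thus $t^C\ge T$. Also, $t^C$ minimizes $q$ on $[0,t^C]$, since any other minimizer would be an earlier local minimizer. Therefore

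$$q(0)-q(t^C)\ge q(0)-q(T)\ge\tfrac12h\int_0^T\|y'\|\,dt\ge\tfrac12hr,$$

and (4) follows from (2). □

In particular $\delta_k>0$, so the values $f(x_k)$ are nonincreasing and all iterates lie in $\mathscr L$.

The inequality in (5) is a version, valid for all $t$, of the estimate made at one point in [4, Lemma 3]. The factor $\|y'\|$ in (6) is what removes any need for a bound on the gradient. It also gives the classical form (4), whereas the bound in [4, Lemma 5] is a multiple of $[h_k^s]^2\min\bigl[[h_k^s]^2/b_k,\Delta_k\bigr]$.

### 3.2. Global convergence

We need the usual lower bound on the radius (compare [10] and [4, Lemma 7]).

**LEMMA 2.** *Assume* (AS.1)–(AS.3). *Let $\varepsilon>0$ and $c=\frac12\beta_1\nu\varepsilon$. There is a $\tau>0$, independent of $N$, such that if $h_k^s\ge\varepsilon$ for all $k<N$, then*

$$b_k\Delta_k\ge\tau,\qquad b_k\Delta_{k+1}\ge\tau,\qquad\delta_k\ge c\tau/b_k\qquad(k<N).\tag{7}$$

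*Proof.* The gradient is uniformly continuous on a compact neighbourhood of $\mathscr L$, and $\|s_k\|\le\sigma_1\beta_2\Delta_k$. By the mean value theorem and (2),

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le o(\Delta_k)+\tfrac12\beta_2^2b_k\Delta_k^2\tag{8}$$

for small $\Delta_k$, where the $o$-term is uniform in $k$. Since $\Delta_k\le b_k\Delta_k$, we can fix $\theta\in(0,\varepsilon/(2\nu)]$ such that

$$|f(x_k+s_k)-m_k(x_k+s_k)|\le(1-\eta)c\Delta_k\qquad\text{whenever }b_k\Delta_k\le\theta.\tag{9}$$

For $k<N$, Lemma 1 gives

$$\delta_k\ge c\min[\Delta_k,\theta/b_k].\tag{10}$$

If $b_k\Delta_k\le\theta$, then (9) and (10) show that $|\rho_k-1|\le1-\eta$, so $\Delta_{k+1}\ge\Delta_k$. Otherwise $b_k\Delta_{k+1}\ge\gamma_0\theta$ by (3). In both cases

$$b_{k+1}\Delta_{k+1}\ge b_k\Delta_{k+1}\ge\min[b_k\Delta_k,\gamma_0\theta].$$

The first two inequalities of (7) follow by induction, with $\tau=\min[b_0\Delta_0,\gamma_0\theta]$. The third then follows from (10). □

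We can now prove Theorem 8 and Corollary 9 of [4].

**THEOREM 3.** *Assume* (AS.1)–(AS.4). *Then*

$$\liminf_{k\to\infty}h_k^s=\liminf_{k\to\infty}h_k=0 .$$

*Proof.* Let $\varepsilon>0$, and suppose that $h_k^s\ge\varepsilon$ for all $k<N$, where $N\ge1$. With $c$ and $\tau$ from Lemma 2, define

$$\phi_k=\frac{1+\log(b_k\Delta_k/\tau)}{b_k},\qquad M=\frac{\log(\gamma_2/\gamma_1)}{\mu c\tau}.$$

By (7), $\phi_k>0$ for $k\le N$. Let $k<N$. The function $b\mapsto[1+\log(b\Delta_{k+1}/\tau)]/b$ has derivative $-b^{-2}\log(b\Delta_{k+1}/\tau)$, which is nonpositive for $b\ge b_k$ by (7). Comparing its values at $b_{k+1}$ and $b_k$ gives

$$\phi_{k+1}\le\phi_k+\frac{\log(\Delta_{k+1}/\Delta_k)}{b_k}.\tag{11}$$

At an unsuccessful iteration, $\Delta_{k+1}/\Delta_k\le\gamma_1$ and $f$ is unchanged. At a successful one, $\Delta_{k+1}/\Delta_k\le\gamma_2$ and $f$ decreases by at least $\mu c\tau/b_k$, so $Mf$ decreases by at least $\log(\gamma_2/\gamma_1)/b_k$. In both cases, (11) yields

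$$Mf(x_{k+1})+\phi_{k+1}\le Mf(x_k)+\phi_k-\frac{\log(1/\gamma_1)}{b_k}.$$

Summing over $k<N$, we obtain

$$\log(1/\gamma_1)\sum_{k<N}\frac1{b_k}\le\phi_0+M\Bigl[f(x_0)-\min_{\mathscr L}f\Bigr].\tag{12}$$

The right-hand side does not depend on $N$, so (AS.4) shows that $N$ cannot be arbitrarily large. Hence some $h_k^s$ is less than $\varepsilon$. As $\varepsilon$ is arbitrary and every $h_k^s$ is positive, $\liminf h_k^s=0$. Finally, $h_k\le\sigma_1h_k^s$. □

The proof of the main theorem is now complete.

### 3.3. Two consequences

Under the smoothness assumed in [4], inequality (12) also gives a rate.

**COROLLARY 4.** *Assume* (AS.1) *and* (AS.3), *and let $f$ be twice continuously differentiable on an open set containing $\mathscr L$. There is a constant $C$, independent of $N$ and of $\varepsilon\in(0,1]$, such that if $h_k^s\ge\varepsilon$ for all $k<N$, then $\sum_{k<N}1/b_k\le C\varepsilon^{-2}$.*

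*Proof.* The Hessian of $f$ is bounded near $\mathscr L$. Hence there are $K,\bar\Delta>0$ such that the left-hand side of (8) is at most $Kb_k\Delta_k^2$ whenever $\Delta_k\le\bar\Delta$. In (9) we may therefore take

$$\theta=\varepsilon\min\left[\bar\Delta,\frac1{2\nu},\frac{(1-\eta)\beta_1\nu}{2K}\right].$$

Then $c$ and $\tau$ are at least fixed multiples of $\varepsilon$, so $M=O(\varepsilon^{-2})$ and $\phi_0=O(1+|\log\varepsilon|)$. Now apply (12), whose derivation did not use (AS.4). □

If $b_k=O(k^p)$, the corollary bounds the number of iterations needed to reach $h_k^s<\varepsilon$ by $O(\varepsilon^{-2/(1-p)})$ when $0\le p<1$, and by $\exp(O(\varepsilon^{-2}))$ when $p=1$. These orders are already known for related trust region methods; see [8] and [6].

For completeness we also recover [4, Theorem 11], under the two further assumptions made there.

**(AS.5)** There is a constant $\sigma_2$ such that $\|D_k\|\le\sigma_2$ for all $k$.

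**(AS.6)** $\lim_{k\to\infty}b_k[f(x_k)-f(x_{k+1})]=0$.

The passage from the limit inferior to the limit is the classical one, as in [9] and [4].

**THEOREM 5.** *Assume* (AS.1)–(AS.6). *Then $h_k^s\to0$ and $h_k\to0$, and every limit point of $\{x_k\}$ is a Kuhn–Tucker point of* (1).

*Proof.* The function $\chi(x)=\|P[x-\nabla f(x)]-x\|$ is uniformly continuous on $\mathscr L$ and vanishes exactly at Kuhn–Tucker points. Let $a_i\in[0,\infty]$ be the distance from $[x_k]_i$ to the bound towards which $-[g_k]_i$ points (either bound if $[g_k]_i=0$). The $i$th components of $P[x_k-g_k]-x_k$ and $y_k(1)$ have moduli

$$\min\bigl[\,|[g_k]_i|,\ a_i\bigr]\qquad\text{and}\qquad\min\bigl[\,|[g_k]_i|/[D_k]_{ii},\ [D_k]_{ii}\,a_i\bigr].$$

Thus $\chi(x_k)/\sigma\le h_k^s\le\sigma\chi(x_k)$ with $\sigma=\max[\sigma_1,\sigma_2]$, and it suffices to prove that $\chi(x_k)\to0$.

Fix $\varepsilon>0$. By Lemma 1 there is a $\kappa>0$ such that $f(x_k)-f(x_{k+1})\ge\kappa\min[\Delta_k,1/b_k]$ at each successful iteration with $\chi(x_k)\ge\varepsilon$. By (AS.6), this minimum equals $\Delta_k$ once $k$ is large. Hence, for all large $k$ with $\chi(x_k)\ge\varepsilon$, successful or not,

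$$\|x_{k+1}-x_k\|\le\frac{\sigma_1\beta_2}{\kappa}\,[f(x_k)-f(x_{k+1})].$$

By Theorem 3 there is a first index $j(k)\ge k$ with $\chi(x_{j(k)})<\varepsilon$. Summing the last inequality from $k$ to $j(k)-1$ shows that $\|x_{j(k)}-x_k\|\to0$, because $\{f(x_k)\}$ converges. Uniform continuity then gives $\limsup\chi(x_k)\le\varepsilon$, and $\varepsilon$ was arbitrary. □

## 4. Concluding remarks

The main theorem of [4] has been reduced to the differential inequality (6), the standard lower bound on the radius, and the one-step inequality (11). The breakpoints of the path need not be ordered, and the successful iterations need not be counted. The algorithm is unchanged and no assumption has been added.

The derivation of (12) uses only the bounds (7), the monotonicity of $b_k$, the rules of Step 3 and a lower bound on $f$. It does not involve the constraints, and so it can replace Powell's counting argument in other settings where these properties hold. The results of [4] on identification of the active set and on second order conditions have not been considered here.
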